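\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hyp}{Assumption}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Bc}{\overline{\mathbb B}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\WW}{\mathbb W}
\newcommand{\XX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ee}{\varepsilon}

\begin{document}

\title[Central limit theorems for Monge-Kantorovich superquantiles]{Central limit theorems for Monge-Kantorovich superquantiles and expected shortfalls in the plane}
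\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Center-outward superquantiles and expected shortfalls average the Monge-Kantorovich quantile function along the rays of the unit ball. We prove that, in the plane, their empirical versions satisfy a functional central limit theorem at rate $\sqrt n$, uniformly in the direction and locally uniformly in the level. The law of the data has a smooth positive density on a smooth uniformly convex support. The estimators use either no regularization or an entropic regularization of order $1/n$. Along a ray, the discreteness of the sample creates errors as large as the fluctuations to be identified. We show that these errors cancel on all rays at once, by a Mermin-Wagner argument in which the quantile contours are rotated at random. This yields confidence intervals and tests for the bivariate conditional value-at-risk. Conversely, no estimator attains the rate $\sqrt n$ for the value-at-risk in dimension $d\ge2$, or for superquantiles in dimension $d\ge3$.
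\end{abstract}

\noindent\emph{Keywords:} Monge-Kantorovich quantiles, superquantiles, conditional value at risk, functional central limit theorem, semi-discrete optimal transport.

\noindent\emph{AMS classifications:} 60F17, 62G20, 62H12, 49Q22.

\section{Introduction}

\subsection{Superquantile, expected shortfall, and their estimation}
On the real line, the superquantile and the expected shortfall of level $\alpha$ are the averages of the quantile function over $[\alpha,1]$ and $[0,\alpha]$. Their empirical versions are means of order statistics, which are asymptotically normal at rate $\sqrt n$. This is what allows one to attach a confidence interval to a conditional value-at-risk, or to test whether one loss is riskier than another.

Let now $\nu$ be a probability measure on $\RR^d$, and let $U_d$ be the spherical uniform distribution on the open unit ball $\BB$, under which the norm and the direction are independent and uniform. The Monge-Kantorovich (MK), or center-outward, quantile function of $\nu$ is the gradient $Q=\nabla\psi$ of a convex function such that $Q_\#U_d=\nu$, see \cite{CGHH,HBCM}. Bercu, Bigot and Thurin \cite{BBT} defined the center-outward superquantile and expected shortfall functions by
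\begin{equation}\label{defSE}
S(u)=\frac1{1-|u|}\int_{|u|}^1Q\Big(t\frac u{|u|}\Big)dt,
\qquad
E(u)=\frac1{|u|}\int_0^{|u|}Q\Big(t\frac u{|u|}\Big)dt,
\end{equation}
and the multivariate value-at-risk (VaR) and conditional value-at-risk (CVaR) by
\begin{equation}\label{defrho}
\rho^Q_\alpha=\sup_{|u|=\alpha}\|Q(u)\|_1,
\qquad
\rho^S_\alpha=\sup_{|u|=\alpha}\|S(u)\|_1 .
\end{equation}
They estimate these objects by transporting $U_d$ to the sample, with a small entropic regularization. They leave open the convergence of the estimators and the construction of tests based on the risk measures. We address both questions for smooth, compactly supported laws.

\subsection{Background on limit theorems for transport maps}
For a fixed regularization, entropic maps satisfy a central limit theorem \cite{GKRS}, but it is not centered at $Q$. On the flat torus, Gaussian limits are known for kernel-smoothed maps \cite{MBNW} and for mesoscopic averages of the empirical map \cite{GH}.

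The results closest to ours concern the unregularized empirical transport in dimensions two and three. Gonz\'alez-Sanz, Mordant and Sheng \cite{GMS} prove a central limit theorem for the potential in $L^q$, for some $q<2$. Gonz\'alez-Sanz, Sheng, Wu and Avella Medina \cite{GSWA} treat integrals of the map against smooth weights, and show that the influence function of $Q(u)$ is not square integrable. Kono \cite{Kono} covers scalar functionals whose derivative is continuous on $H^1$, including integrals of the map over smooth planar regions. He also shows that the map itself has no nondegenerate limit in $L^2$.

Two features place \eqref{defSE} outside this theory. First, these theorems require a regular reference density, whereas that of $U_d$ is unbounded. Second, and more seriously, a ray is a null set. The component of $S(u)$ parallel to $u$ is given by an increment of the potential \cite{BBT}. In the plane, the orthogonal component is given by the flux of $Q$ across a segment. This flux is not a continuous function of the potential for the $L^q$ norm, the uniform norm or the $H^1$ norm.

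This obstruction has a concrete form. The unregularized empirical map is constant on $n$ cells, so it differs from a smooth map by about $n^{-1/2}$ at a typical point of the disk. This is exactly the size of the fluctuations that we wish to identify. If the cells met by a ray were lined up, as they are along a row of a lattice, their errors would not average out. A uniform limit theorem must show that this happens on no ray at all.

\subsection{Main contributions}
Let $d=2$, let $Q_n$ be the empirical quantile function, and let $e_\theta=(\cos\theta,\sin\theta)$. Our main result, Theorem \ref{thm:main}, is that the process
$$
(\alpha,\theta)\longmapsto\sqrt n\int_0^\alpha(Q_n-Q)(te_\theta)\,dt,\qquad 0\le\alpha\le1,
$$
converges in law, for the uniform norm, to a continuous Gaussian process. Functional central limit theorems for $S$ and $E$ follow, as does the limit law of the empirical CVaR. These limits are centered at the population values, and no bandwidth has to be chosen.

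Theorem \ref{thm:lower} shows that the restriction to the plane is necessary: for $d\ge3$, no estimator of $S(u)$ or $E(u)$ has rate $\sqrt n$. The same holds for the VaR as soon as $d\ge2$. Thus, for bivariate losses, the CVaR can be estimated at the parametric rate and the VaR cannot.

The main new tool is Proposition \ref{prop:equi}. It uses a symmetry of the center-outward construction: turning each quantile contour by its own angle preserves the law of the sample. When the angle varies slowly with the level, the turned transport plan is almost optimal for the turned sample. With independent random angles, a fixed ray then meets independently shifted pieces of the original cells, and their errors cancel. The bound on the cost of this deformation borrows the idea behind the Mermin-Wagner theorem \cite{MW}, in the form given by Pfister \cite{Pf}.

\subsection{Outline of the paper}
Section \ref{sec:emp} introduces the estimators and proves two preliminary estimates. Section \ref{sec:rot} contains the rotation argument. The central limit theorem is proved in Section \ref{sec:clt}. Section \ref{sec:risk} deals with risk measures and lower bounds, and Section \ref{sec:conclu} lists what remains open.

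\section{Empirical center-outward superquantiles and expected shortfalls}\label{sec:emp}

\subsection{Main definitions}
The following assumption is in force throughout.

\begin{hyp}\label{hypA}
The support $\XX$ of $\nu$ is compact and uniformly convex, with $C^\infty$ boundary, and $\nu$ has a density $p$ which is $C^\infty$ and positive on $\XX$.
\end{hyp}

We use the following facts from \cite[Section 2]{BGH}, which extends \cite{Fig18}. The potential $\psi$ is a strictly convex Alexandrov solution of $p(\nabla\psi)\det\nabla^2\psi=c_d|u|^{1-d}$ in $\BB$. The set $\partial\psi(0)$ is Lebesgue negligible, and $Q$ is a homeomorphism from $\BB\setminus\{0\}$ onto $\operatorname{int}\XX\setminus\partial\psi(0)$, with inverse $F=\nabla\psi^*$. By Caffarelli's interior regularity theory, $\psi$ is then $C^\infty$ in $\BB\setminus\{0\}$, where $H=\nabla^2\psi$ is positive definite. We refer to \cite{Fig17} for this and the other classical facts on the Monge-Amp\`ere equation.

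Except in Section \ref{sec:lower}, we take $d=2$ and write $\mu=U_2$. In polar coordinates $u=te_\theta$,
$$
d\mu=\frac{du}{2\pi|u|}=\frac{dt\,d\theta}{2\pi}.
$$
We denote by $B_t$ the centered disk of radius $t$, and we put $e_\theta^\perp=e_{\theta+\pi/2}$.

Let $X_1,\dots,X_n$ be independent with law $\nu$, and let $\nu_n$ be their empirical measure. Let $\Sigma_n$ be the simplex of probability vectors, and let $\ee=\ee_n\ge0$. A \emph{plan} is a Borel map $\pi:\Bc\to\Sigma_n$ such that $\int\pi_i\,d\mu=1/n$ for all $i$. From now on, $\pi$ is the plan that maximizes
\begin{equation}\label{primal}
\int\sum_i\pi_i(u)\big(\langle u,X_i\rangle-\ee\log\pi_i(u)\big)d\mu(u).
\end{equation}
By semi-discrete duality \cite[Chapter 5]{PC}, there are numbers $\phi_1,\dots,\phi_n$ such that, for almost every $u$, the vector $\pi(u)$ attains the maximum in
\begin{equation}\label{psin}
\psi_n(u)=\max_{q\in\Sigma_n}\sum_iq_i\big(\langle u,X_i\rangle-\phi_i-\ee\log q_i\big).
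\end{equation}
We choose the version of $\pi$ for which this holds at every $u$, with ties broken by any fixed Borel rule.

\begin{definition}
The empirical quantile function $Q_n(u)$ is the mean of the measure $\pi_u=\sum_i\pi_i(u)\delta_{X_i}$. The estimators $S_n$, $E_n$ and $\rho^S_{\alpha,n}$ are obtained by substituting $Q_n$ for $Q$ in \eqref{defSE} and \eqref{defrho}.
\end{definition}

The function $\psi_n$ is convex, and $Q_n(u)\in\partial\psi_n(u)$. For $\ee=0$, $Q_n$ is the MK quantile function of $\nu_n$. For $\ee>0$, it is the entropic map used in \cite{BBT}, and
\begin{equation}\label{gibbs}
\pi_i(u)=\exp\big((\langle u,X_i\rangle-\phi_i-\psi_n(u))/\ee\big).
\end{equation}

\begin{hyp}\label{hypB}
The sequence $(n\ee_n)$ is bounded.
\end{hyp}

This is also assumed throughout, and it allows $\ee_n=0$. For comparison, the default choice $\ee=10^{-3}$ in \cite{BBT} is applied to samples of sizes $5000$ and $1450$. The constants $c,C>0$ may depend on $\nu$, on $\sup_nn\ee_n$ and on fixed exponents. All estimates are meant for $n$ large enough.

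\subsection{Regularity properties}
We need the behavior of $\psi$ at the singularity of $\mu$. For a right-hand side exactly equal to $|u|^{-1}$, it was found by Daskalopoulos and Savin \cite{DS}. Our proof adapts the monotonicity formula of Collins and Tong \cite{CT}.

\begin{lem}\label{lem:reg}
The map $Q$ extends to a homeomorphism from $\Bc$ onto $\XX$, and $\psi$ is $C^\infty$ on $\Bc\setminus\{0\}$. If $\nu$ is translated so that $Q(0)=0$, and if $\psi(0)=0$, then
\begin{equation}\label{reg}
H(u)\ge c|u|^{-1/2}\,\mathrm{Id},\qquad|\nabla^j\psi(u)|\le C_j|u|^{3/2-j}\quad(j\ge0).
\end{equation}
\end{lem}

\begin{proof}
Translate $\nu$ so that $0\in\partial\psi(0)$, and take $\psi(0)=0$. Put $P(u)=\langle u,Q(u)\rangle\ge\psi(u)$. By strict convexity, $\mathcal S_s=\{\psi\le s\}$ is a compact subset of $\BB$ for small $s$, and $\partial\psi(\mathcal S_s)$ is a compact subset of $\operatorname{int}\XX$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
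$$
m(s)=\int\chi(P/s)\,d\mu,\qquad \delta(s)=\sup\{|Q(u)|:u\ne0,\ P(u)\le s\}.
$$
The positive measure $\lambda=-s^{-1}\chi'(P/s)\mu$ satisfies $sm'=\int P\,d\lambda$. We integrate by parts along rays, first in the variable $u$ and then in the variable $x=Q(u)$. This gives
\begin{align*}
\int\big(P+\langle Hu,u\rangle\big)d\lambda&=m,\\
\int\big(P+\langle H^{-1}Q,Q\rangle\big)d\lambda&=\int\chi\Big(\frac{\langle F(x),x\rangle}s\Big)\operatorname{div}(p(x)x)\,dx\le\beta m,
\end{align*}
where $\beta=2+C\delta(s)$. By the Cauchy-Schwarz inequality, $(sm')^2\le(m-sm')(\beta m-sm')$. Hence
\begin{equation}\label{mono}
\frac{sm'(s)}{m(s)}\le\frac{\beta}{1+\beta}\le\frac23+C\delta(s).
\end{equation}

Let $a_1\ge a_2$ be the semi-axes of the John ellipse of $\mathcal S_s$, and let $L=1+\log(a_1/a_2)$. Integrating $1/|u|$ over a rectangle gives the first bound below. The second follows by comparison with a quadratic polynomial on the ellipse, where $\det\nabla^2\psi\ge c/a_1$ and $0\le\psi\le s$:
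\begin{equation}\label{john}
m(s)\le\mu(\mathcal S_s)\le Ca_2L,\qquad a_1a_2^2\le Cs^2.
\end{equation}
Map the ellipse affinely onto the unit disk, and let $\ell$ be the distance from the image of the origin to the boundary of the image of $\mathcal S_s$. Alexandrov's maximum principle gives $s^2\le C\ell\,a_1a_2\,\mu(\mathcal S_s)\le C\ell Ls^2$. Thus $\mathcal S_s\supset B_{ca_2/L}$. If $P(u)\le s$ and $v\in\mathcal S_s$, then $\langle Q(u),v\rangle\le\psi(v)+P(u)\le2s$. Therefore $\delta(s)\le CsL/a_2\le CsL^2/m(s)$.

We now use \eqref{mono} twice. Since $\beta$ is bounded, $m(s)\ge cs^\gamma$ for some $\gamma<1$. As $a_1\le1$, \eqref{john} gives $L\le C\log(1/s)$, so that $\delta(s)\le Cs^{1-\gamma}\log^2(1/s)$. Hence $\delta(s)/s$ is integrable at $0$, and \eqref{mono} improves the lower bound to $m(s)\ge cs^{2/3}$. By \eqref{john},
$$
s^{2/3}\le Ca_2L\le Cs^{2/3}(a_2/a_1)^{1/3}L .
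$$
It follows that $L$ is bounded and that $\mathcal S_s\supset B_{cs^{2/3}}$. In other words, $0\le\psi(u)\le C|u|^{3/2}$.

For small $t$, the convex functions $\psi^t(y)=t^{-3/2}\psi(ty)$ are thus locally uniformly bounded, and they solve
$$
\det\nabla^2\psi^t=\big(2\pi|y|\,p(t^{1/2}\nabla\psi^t)\big)^{-1}.
$$
In the plane, a positive lower bound on the Monge-Amp\`ere measure implies strict convexity. By compactness, the modulus of convexity of $\psi^t$ is uniform in $t$. The interior estimates of Caffarelli and Schauder then bound all derivatives of $\psi^t$ on $\{1/2\le|y|\le2\}$, and the equation bounds $\nabla^2\psi^t$ from below. This is \eqref{reg} near the origin.

It remains to treat the boundary. For small $\eta>0$, let $\tilde\psi$ be a regularized maximum of $\psi$ and $\eta(1+|u|^2)$. It is smooth in $\BB$, has a positive definite Hessian, and equals $\psi$ outside a compact subset of $B_{1/2}$. So $\nabla\tilde\psi$ is a diffeomorphism onto $\operatorname{int}\XX$. It pushes the density $p(\nabla\tilde\psi)\det\nabla^2\tilde\psi$ to $\nu$, and this density is smooth and positive on $\Bc$. Optimal maps between smooth positive densities on smooth uniformly convex domains are smooth up to the boundary \cite{Caf,Urb}. Hence $\tilde\psi\in C^\infty(\Bc)$, and the lemma follows.
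\end{proof}

Translating $\nu$ does not change $Q_n-Q$, so we keep the normalization of Lemma \ref{lem:reg}. Let $D(u,v)=\psi(u)-\psi(v)-\langle Q(v),u-v\rangle$. Integrating \eqref{reg} along the segment $[u,v]$ gives
\begin{equation}\label{two}
|Q(u)-Q(v)|\asymp\frac{|u-v|}{\sqrt{|u|+|v|}},\qquad
\langle Q(u)-Q(v),u-v\rangle\asymp D(u,v)\asymp\frac{|u-v|^2}{\sqrt{|u|+|v|}},
\end{equation}
where $\asymp$ means that the ratio lies between two positive constants.

\subsection{A uniform bound}
Put $V_i=F(X_i)$, $w=\psi_n-\psi$ and $\Delta_n=Q_n-Q$. Let
$$
h=n^{-1/2}\log n,\qquad\Omega_n=\{W_\infty(\nu_n,\nu)\le h\},
$$
where $W_\infty$ is the $\infty$-Wasserstein distance. For a density bounded above and below on a bounded Lipschitz planar domain, $W_\infty(\nu_n,\nu)\le Cn^{-1/2}(\log n)^{3/4}$ outside an event of probability $O(n^{-2})$, see \cite[Theorem 1.1]{GTS}. Hence $\PP(\Omega_n^c)=O(n^{-2})$.

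Since $D(u,V_i)=\psi(u)+\psi^*(X_i)-\langle u,X_i\rangle$, maximizing \eqref{primal} amounts to minimizing
$$
\mathcal C(\pi)=\int\sum_i\pi_i(u)\big(D(u,V_i)+\ee\log\pi_i(u)\big)d\mu(u).
$$
Let $\mathcal E_n=\int\sum_i\pi_i(u)D(u,V_i)\,d\mu(u)$. By \eqref{two},
$$
c|u|^{1/2}|X_i-Q(u)|^2\le D(u,V_i)\le C|X_i-Q(u)|^2 .
$$
Comparing $\pi$ with the plan given by a $W_\infty$-coupling, we get $\mathcal E_n\le CW_\infty(\nu_n,\nu)^2+\ee\log n$. With Jensen's inequality, this yields
\begin{equation}\label{energy}
\EE[\mathcal E_n]\le Ch^2,\qquad\text{and}\qquad\int_\BB|u|^{-1/2}|\nabla w|^2du\le Ch^2\quad\text{on }\Omega_n.
\end{equation}

Consider the set of approximate subgradients
$$
\cA(u)=\{x\in\XX:\ \psi_n(v)\ge\psi_n(u)+\langle x,v-u\rangle-h^2\text{ for all }v\}.
$$
It contains $Q_n(u)$, and it contains every $X_i$ such that $\psi_n(u)-\langle u,X_i\rangle+\phi_i\le h^2$. The other observations have weight zero if $\ee=0$, and weight at most $e^{-h^2/\ee}\le e^{-c\log^2n}$ otherwise, by \eqref{gibbs}. Thus
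\begin{equation}\label{approx}
\pi_u(\XX\setminus\cA(u))\le n^{-10},\qquad\langle x-Q_n(v),u-v\rangle\ge-h^2\quad\text{for }x\in\cA(u).
\end{equation}

The next bound is in the spirit of the large-scale estimates of \cite{GHO}. We do not need it to be sharp, and we prove it by Simon's scaling method \cite{Sim}.

\begin{prop}\label{prop:sup}
Let $\kappa>0$ and $b_n=n^{-1/2+\kappa}$. For $n$ large enough, on $\Omega_n$,
\begin{equation}\label{sup}
|x-Q(u)|\le b_n|u|^{-3/4}\qquad\text{for all }u\in\Bc\setminus\{0\}\text{ and }x\in\cA(u).
\end{equation}
\end{prop}

\begin{proof}
Fix $\gamma\in(0,1)$ and put $\beta=1/(2-\gamma)\in(1/2,1)$. Since $w$ is Lipschitz, the quantity
$$
M=\sup\Big\{\frac{|w(a)-w(a')|}{|a|^{1/4-\gamma}|a-a'|^\gamma}:\ a,a'\in\Bc,\ 0<|a-a'|\le|a|/2\Big\}
$$
is bounded by a constant.

\emph{Step 1.} Let $t=|u|$, $\lambda=\max(M,h)\,t^{-5/4}$ and $x\in\cA(u)$. We claim that
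\begin{equation}\label{step1}
|x-Q(u)|\le Ct^{1/2}(\lambda+\lambda^\beta).
\end{equation}
Put $\sigma=\frac12\min(1,\lambda^\beta)$. If $|F(x)-u|\le\sigma t$, the claim follows from \eqref{two}. Otherwise, since $\XX$ is convex, there is $v$ with $|v-u|=\sigma t$ and $Q(v)\in[Q(u),x]$. The vector $x-Q(v)$ is a positive multiple of $Q(v)-Q(u)$. Hence, by \eqref{two} and the convexity of $\psi$,
$$
c|x-Q(v)|\,|v-u|\le\langle x-Q(v),v-u\rangle\le w(v)-w(u)+h^2 .
$$
This gives $|x-Q(u)|\le Ct^{1/2}(\lambda\sigma^{\gamma-1}+\sigma)+Ch^2/(\sigma t)$. If $\lambda\le1$, the last term is at most $Ct^{1/2}\lambda$. If $\lambda>1$, the boundedness of $\XX$ lets us replace it by $C\min(1,h^2/t)\le Cht^{-1/2}\le Ct^{1/2}\lambda$. This proves \eqref{step1}.

It now suffices to show that $M\le Ch$ on $\Omega_n$. Indeed, the right-hand side of \eqref{step1} is then at most $Ch^\beta t^{-3/4}$, and $\beta$ can be taken close to $1$.

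\emph{Step 2.} Suppose that $M/h\to\infty$ along a sequence of samples in $\Omega_n$. We pass to subsequences freely. Choose $a,a'$ for which the quotient defining $M$ exceeds $M/2$. Put $t=|a|$, $r=|a-a'|=\sigma t$, and
$$
\hat w(y)=\frac{w(a+ry)-w(a)}{Mt^{1/4}\sigma^\gamma},\qquad y\in\cO_n=(\Bc-a)/r .
$$
On $\cO_n\cap\{|y|\le1/(2\sigma)\}$, the function $\hat w$ is $\gamma$-H\"older with a bounded constant. Its oscillation on the convex set $\cO_n\cap B_1$, which contains a disk of radius $1/2$, is at least $1/2$. By \eqref{energy}, its Dirichlet integral on this set is at most $C(h/M)^2\sigma^{-2\gamma}$. By the Poincar\'e inequality and equicontinuity, this integral cannot tend to zero. Hence $\sigma\to0$.

Consequently $\cO_n$ converges to a set $\cO$ which is the plane or a half-plane. Moreover, $\hat w$ converges locally uniformly to a nonconstant function $w_\infty$ with $|w_\infty(y)|\le C|y|^\gamma$. Define
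$$
\ell=t^{1/2}\sigma,\qquad A=Mt^{-5/4}\sigma^{\gamma-2},\qquad\hat x=\frac{x-Q(a)}\ell,\qquad\hat Q(y)=\frac{Q(a+ry)-Q(a)}\ell .
$$
By \eqref{reg}, $\hat Q(y)\to H_\infty y$ locally in $C^1$, for a positive definite matrix $H_\infty$. Let $\hat\pi_y$ be the law of $\hat x$ under $\pi_{a+ry}$. Its mean is $\hat Q+A\nabla\hat w$ almost everywhere. For $|y|\le1/(2\sigma)$ and $x\in\cA(a+ry)$, inequality \eqref{step1} reads $|\hat x-\hat Q(y)|\le C(A\sigma^{1-\gamma}+A^\beta)$. The lower bound on the oscillation of $\hat w$ thus gives $A\le C(A\sigma^{1-\gamma}+A^\beta)$. Therefore $A$ is bounded, and
\begin{equation}\label{scales}
|\hat x-\hat Q(y)|\le CA^\beta,\qquad\frac h{\ell A}\le\frac hM\to0,\qquad\frac{h^2}{\ell r}\le C\frac{h^2}{M^2}\to0 .
\end{equation}

\emph{Step 3.} Let $\zeta\in C_c^\infty(\RR^2)$. If $|y|\ge2R$ and $x\in\cA(a+ry)$, apply \eqref{approx} with $v=a+rRy/|y|$. Together with \eqref{scales}, this gives $|\hat x|\ge cR-C$. Likewise $|\hat Q(y)|\ge cR$. We fix $R$ so large that all these points lie outside the support of $\zeta$.

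On $\Omega_n$, the integrals of $x\mapsto\zeta(\hat x)$ against $\nu_n=\int\pi_u\,d\mu(u)$ and against $\nu$ differ by $O(h\ell)$. By \eqref{scales}, both $\ell$ and $A$ exceed $h$, so the exceptional mass $n^{-10}$ in \eqref{approx} is negligible here and below. Dividing by $\ell^2$, we obtain
\begin{equation}\label{weak}
\int_{\cO_n\cap B_{2R}}\Big(\int\zeta\,d\hat\pi_y-\zeta(\hat Q(y))\Big)\frac{t\,dy}{|a+ry|}=o(A).
\end{equation}

Suppose first that $A\to0$. The term in parentheses equals $A\langle\nabla\zeta(\hat Q),\nabla\hat w\rangle+O(A^{2\beta})$, and $2\beta>1$. We divide by $A$, integrate by parts and pass to the limit. With $\xi(y)=\zeta(H_\infty y)$ and $\mathbf n$ the outer normal, we find
$$
\int_\cO w_\infty\operatorname{div}(H_\infty^{-1}\nabla\xi)=\int_{\partial\cO}w_\infty\langle H_\infty^{-1}\nabla\xi,\mathbf n\rangle .
$$
Thus $w_\infty\circ H_\infty^{-1/2}$, evenly reflected if $\cO$ is a half-plane, is harmonic in $\RR^2$. As it grows sublinearly, it is constant, which is a contradiction.

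Suppose now that $A\to A_\infty>0$. The maps $\hat Q+A\nabla\hat w$ are gradients of convex functions that converge to $\Psi(y)=\frac12\langle H_\infty y,y\rangle+A_\infty w_\infty(y)$. For $x\in\cA(a+ry)$, the point $\hat x$ is a subgradient of these functions at $y$, up to the error $h^2/(\ell r)\to0$. Hence $\hat\pi_y\to\delta_{\nabla\Psi(y)}$ for almost every $y$, and \eqref{weak} gives $\int_\cO\zeta(\nabla\Psi)\,dy=\int_\cO\zeta(H_\infty y)\,dy$.

Put $\tilde w=A_\infty w_\infty\circ H_\infty^{-1/2}$. We have shown that $\frac12|y|^2+\tilde w$ is convex on $H_\infty^{1/2}\cO$, and that its gradient preserves Lebesgue measure on this set. In the case of a half-plane, both properties persist after even reflection of $\tilde w$, because the gradient maps the half-plane into itself. We thus have an entire convex Alexandrov solution of $\det\nabla^2=1$. By J\"orgens' theorem, it is a quadratic polynomial. So $\tilde w$ is a polynomial with sublinear growth, which is again a contradiction.
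\end{proof}

In the rest of the paper, $\kappa<1/1600$ is a small fixed number. One more restriction on it appears in the proof of Proposition \ref{prop:lin}.

\section{Random rotations of the quantile contours}\label{sec:rot}

For $z=(\alpha,\theta)$ in $\cZ=[0,1]\times(\RR/2\pi\mathbb Z)$, put
$$
R_n(z)=\int_0^\alpha\Delta_n(te_\theta)\,dt .
$$
Proposition \ref{prop:sup} only gives $|R_n|\le4b_n$. In this section we show that $\sqrt nR_n$ is almost constant over angles much larger than the size of a cell. We use the parameters
$$
a=n^{-0.27},\qquad m=\lceil n^{0.005}\rceil,\qquad L=3am^2,\qquad\delta=n^{-1/2}/m .
$$
Let $\xi_1,\dots,\xi_{m-1}$ be uniform on $[-a,a]$, independent of each other and of the sample. Let $\omega:[0,1]\to\RR$ be the continuous function that equals $\xi_j$ on
$$
T_j=\Big[\frac jm,\frac{j+1}m-\frac1{m^2}\Big],
$$
is affine between these intervals, and is constant on the two remaining end intervals. Then $|\omega|+|\omega'|\le L$, and $-\omega$ has the same law as $\omega$.

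The map $\Phi(te_\theta)=te_{\theta+\omega(t)}$ preserves $\mu$, so $\Theta=Q\circ\Phi\circ F$ preserves $\nu$. Hence, given $\omega$, the points $X_i^\omega=\Theta(X_i)$ are again independent with law $\nu$. A superscript $\omega$ denotes an object computed from this new sample. The rotated plan $\tilde\pi=\pi\circ\Phi^{-1}$ is admissible for it, and we put $\tilde Q=\sum_i\tilde\pi_iX_i^\omega$.

\begin{lem}\label{lem:MW}
There is a random function $\Gamma\ge0$ with $\EE\int\Gamma\,d\mu\le CL^2h^2$ such that
\begin{equation}\label{nearmono}
\langle\tilde Q(u)-Q_n^\omega(v),v-u\rangle\le\Gamma(u)\qquad\text{for all }u,v\in\Bc .
\end{equation}
Moreover, on $\Omega_n$, for all $u\ne0$,
\begin{equation}\label{carried}
\big|(\tilde Q-Q)(\Phi(u))-\Delta_n(u)\big|\le CLb_n|u|^{-3/4}.
\end{equation}
\end{lem}

\begin{proof}
Define
$$
\Gamma(u)=\psi_n^\omega(u)-\sum_i\tilde\pi_i(u)\big(\langle u,X_i^\omega\rangle-\phi_i^\omega-\ee\log\tilde\pi_i(u)\big).
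$$
By \eqref{psin}, $\Gamma\ge0$ and $\psi_n^\omega(v)\ge\psi_n^\omega(u)-\Gamma(u)+\langle\tilde Q(u),v-u\rangle$. Adding the subgradient inequality at $v$ gives \eqref{nearmono}.

Since $\tilde\pi$ and $\pi^\omega$ have the same marginals, $\int\Gamma\,d\mu=\mathcal C^\omega(\tilde\pi)-\mathcal C^\omega(\pi^\omega)$. The optimal costs $\mathcal C^\omega(\pi^\omega)$ and $\mathcal C(\pi)$ have the same law, and $\tilde\pi$ has the same entropy as $\pi$. Therefore
\begin{equation}\label{gap}
\EE\int\Gamma\,d\mu=\EE\int\sum_i\pi_i(u)\big[D(\Phi(u),\Phi(V_i))-D(u,V_i)\big]d\mu(u).
\end{equation}
In complex notation, put $u_s=e^{\mathrm is\omega(|u|)}u$ for $|s|\le1$, and let $g(s)=D(u_s,v_s)$. Since $\omega$ is symmetric and independent of the sample, the bracket in \eqref{gap} can be replaced by $\frac12(g(1)+g(-1)-2g(0))$, with $v=V_i$. In view of \eqref{energy}, it suffices to prove that $|g''|\le CL^2D(u,v)$.

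For $j=0,1,2$, the map $u\mapsto\partial_s^ju_s$ vanishes at the origin and is $CL^j$-Lipschitz. Let $N=|u|+|v|$. If $|u-v|\le cN$ with $c$ small, the segment $[u_s,v_s]$ stays at distance at least $N/4$ from the origin. We then differentiate
$$
g(s)=\int_0^1(1-\tau)\big\langle H(v_s+\tau(u_s-v_s))(u_s-v_s),u_s-v_s\big\rangle d\tau,
$$
and \eqref{reg} gives $|g''|\le CL^2N^{-1/2}|u-v|^2$. If $|u-v|>cN$, we differentiate the three terms defining $D$ separately, and get $|g''|\le CL^2N^{3/2}$. In both cases, \eqref{two} gives the required bound.

Finally, the derivative of $\Theta$ at $Q(u)$ is $H(\Phi(u))\nabla\Phi(u)H(u)^{-1}=\mathrm{Id}+O(L)$ almost everywhere, by \eqref{reg}. So $\Theta-\mathrm{Id}$ is $CL$-Lipschitz on the convex set $\XX$. Since
$$
(\tilde Q-Q)(\Phi(u))=\int\big(\Theta(x)-\Theta(Q(u))\big)\pi_u(dx),
$$
inequality \eqref{carried} follows from \eqref{approx} and \eqref{sup}.
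\end{proof}

\begin{prop}\label{prop:equi}
Let $r_n=n^{-0.28}$. Then
$$
\sup_{|z-z'|\le10r_n}|R_n(z)-R_n(z')|=o_\PP(n^{-1/2}).
$$
\end{prop}

\begin{proof}
On $\Omega_n$, \eqref{sup} gives $|R_n|\le4b_n$ and $|R_n(\alpha,\theta)-R_n(\alpha',\theta)|\le4b_n|\alpha-\alpha'|^{1/4}$. The radial component $\langle R_n(\alpha,\theta),e_\theta\rangle=w(\alpha e_\theta)-w(0)$ is $b_n$-Lipschitz in $\theta$. So we only have to control the oscillation in $\theta$ of
$$
J_n(\alpha,\theta)=\int_0^\alpha f(t,\theta)\,dt,\qquad f(t,\theta)=\langle\Delta_n(te_\theta),e_\theta^\perp\rangle .
$$
As $J_n^\omega$ has the same law as $J_n$, we may do this for $J_n^\omega$. We work on $\Omega_n\cap\Omega_n^\omega$, whose probability tends to one.

Let $t\ge1/m$ and $s\in[\delta,2\delta]$. Apply \eqref{nearmono} with $v=te_\theta$ and $u=te_{\theta\mp s}$, for which $v-u=\pm2t\sin(s/2)\,e^\perp_{\theta\mp s/2}$. All the maps involved are bounded, and $|Q(u)-Q(v)|\le C\delta$. Using \eqref{carried} and $a+\delta\le L$, we get, for both choices of sign,
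$$
\pm f^\omega(t,\theta)\ge\pm f\big(t,\theta\mp s-\omega(t)\big)-C\Big(\delta+Lb_nt^{-3/4}+\frac m\delta\,\Gamma(te_{\theta\mp s})\Big).
$$
We average this over $s$ and integrate it over the intervals $T_j$ contained in $[0,\alpha]$. The rest of $[0,\alpha]$ has length at most $3/m$, so by \eqref{sup} it contributes at most $Cb_nm^{-1/4}$ to $J_n^\omega$. Putting
$$
Y_j^\pm(\theta)=\frac1\delta\int_\delta^{2\delta}\int_{T_j}f(t,\theta\mp s)\,dt\,ds,
$$
we obtain, for all $(\alpha,\theta)$,
\begin{equation}\label{sandwich}
\sum_{T_j\subset[0,\alpha]}Y_j^+(\theta-\xi_j)-\eta_n\le J_n^\omega(\alpha,\theta)\le\sum_{T_j\subset[0,\alpha]}Y_j^-(\theta-\xi_j)+\eta_n,
\end{equation}
where
$$
\eta_n=C\Big(\delta+Lb_n+b_nm^{-1/4}+\frac m{\delta^2}\int\Gamma\,d\mu\Big).
$$
By Lemma \ref{lem:MW}, the last term has expectation at most $Ca^2m^7\log^2n\le Cn^{-0.505}\log^2n$. Hence $\eta_n=o_\PP(n^{-1/2})$.

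Now condition on the original sample, taken in $\Omega_n$. The terms of each sum in \eqref{sandwich} are then independent. They are bounded by the numbers $y_j=b_n\int_{T_j}t^{-3/4}dt$, which satisfy $\sum_jy_j^2\le Cb_n^2m^{-1/4}$. By Hoeffding's inequality, each sum is within $b_nm^{-1/8}\log n$ of its conditional mean, except with probability $2e^{-c\log^2n}$. There are at most $m$ ranges of summation, and the sums are $Cb_n/\delta$-Lipschitz in $\theta$. A union bound over a grid of angles with mesh $1/n$ thus shows that the sums are uniformly within $o_\PP(n^{-1/2})$ of their conditional means. Here we used $\kappa<1/1600$.

These two means are the averages, over $s\in[\delta,2\delta]$, of $\bar J(\alpha,\theta\mp s)$, where
$$
\bar J(\alpha,\theta)=\sum_{T_j\subset[0,\alpha]}\frac1{2a}\int_{-a}^a\int_{T_j}f(t,\theta-\xi)\,dt\,d\xi .
$$
The function $\bar J$ is $Cb_n/a$-Lipschitz in $\theta$. Therefore $\sup_\cZ|J_n^\omega-\bar J|=o_\PP(n^{-1/2})$. Moreover, the oscillation of $\bar J$ over angles of size $10r_n$ is at most $Cb_nn^{-0.01}=o(n^{-1/2})$. This completes the proof.
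\end{proof}

\section{Asymptotic normality}\label{sec:clt}

\subsection{Influence functions}
In this section, $\|\cdot\|_q$ is the norm of $L^q(\mu)$. The linearized Monge-Amp\`ere equation is described by the form
$$
\fa(\eta,\eta')=\int\langle H^{-1}\nabla\eta,\nabla\eta'\rangle\,d\mu,\qquad\text{for which}\quad\fa(\eta,\eta)\asymp\int_\BB|u|^{-1/2}|\nabla\eta|^2du .
$$
Let $\cH$ be the Hilbert space of functions $\eta\in H^1(\BB)$ with $\int\eta\,d\mu=0$ and $\|\eta\|_\cH^2=\fa(\eta,\eta)<\infty$. Since $1/|u|\in L^{3/2}(\BB)$, the Sobolev inequality gives $\|\eta\|_q\le C_q\|\eta\|_\cH$ for all finite $q$. Hence, for $\zeta\in L^s(\mu)$ with $s>1$, there is a unique $G\zeta\in\cH$ such that
$$
\fa(G\zeta,\eta)=\int\zeta\eta\,d\mu\qquad\text{for all }\eta\in\cH,
$$
and $\|G\zeta\|_\cH\le C_s\|\zeta\|_s$.

\begin{lem}\label{lem:infl}
For each $z=(\alpha,\theta)\in\cZ$, there is a unique $k_z\in L^2(\mu;\RR^2)$ such that
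\begin{equation}\label{defk}
\int k_z\,\zeta\,d\mu=\int_0^\alpha\nabla G\zeta(te_\theta)\,dt\qquad\text{for all }\zeta\in L^2(\mu),
\end{equation}
where the right-hand side is understood in the sense of traces. Moreover,
$$
\int k_z\,d\mu=0,\qquad\|k_z\|_q\le C_q\quad(q<\infty),\qquad\|k_z-k_{z'}\|_2\le C|z-z'|^{1/4}.
$$
\end{lem}

\begin{proof}
Let $\zeta\in L^s(\mu)$ with $1<s\le2$. Since $G1=0$, we may take $\zeta$ centered. For $t=1,\frac12,\frac14,\dots$, the function $\eta^t(y)=G\zeta(ty)$ solves
\begin{equation}\label{rescaled}
-\operatorname{div}\big(|y|^{-1}(\nabla^2\psi^t)^{-1}\nabla\eta^t\big)=t^{3/2}|y|^{-1}\zeta(ty),
\end{equation}
where $\psi^t(y)=t^{-3/2}\psi(ty)$. For $t=1$, it satisfies the conormal boundary condition on the unit circle. By \eqref{reg}, the coefficients are smooth and elliptic on $\{1/4\le|y|\le\min(2,1/t)\}$, uniformly in $t$. On the annulus $\mathcal N=\{1/2<|y|<1\}$, the local $W^{2,s}$ estimates of \cite{ADN} give
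$$
\|\nabla\eta^t\|_{W^{1,s}(\mathcal N)}\le C\big(t^{1/4}\|G\zeta\|_\cH+t^{3/2-1/s}\|\zeta\|_s\big)\le Ct^{1/4}\|\zeta\|_s .
$$
The integral of $\nabla G\zeta$ over a piece of ray in $t\mathcal N$ equals that of $\nabla\eta^t$ over the corresponding piece in $\mathcal N$. We apply the trace theorem and sum over $t$. This bounds the right-hand side of \eqref{defk} by $C\|\zeta\|_s$. Duality gives $k_z$ and its $L^q$ bounds, and $G1=0$ shows that $k_z$ is centered.

Now take $s=2$ and $\|\zeta\|_2=1$. Changing $\theta$ into $\theta'$ changes the contribution of the annulus $t\mathcal N$ by at most the integral of $|\nabla^2\eta^t|$ over a sector, which is $O(t^{1/4}|\theta-\theta'|^{1/2})$. Changing $\alpha$ into $\alpha'$ changes it by $O(t^{1/4}\min(1,|\alpha-\alpha'|/t)^{1/2})$, because the trace belongs to $L^2$. Summing over $t$ gives the last bound.
\end{proof}

For a centered function $k$, write $\GG_nk=n^{-1/2}\sum_ik(V_i)$. Thanks to Proposition \ref{prop:equi}, we can thicken each ray into a thin sector. We then expand the push-forward relation against a smooth test function, as is done for fixed weights in \cite{GMS,GSWA,Kono}.

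\begin{prop}\label{prop:lin}
There are deterministic centered functions $\tilde k_z$, depending on $n$, such that $\|\tilde k_z\|_q\le C_q$ for all finite $q$, $\|\tilde k_z-k_z\|_2\le Cn^{-c}$, and
$$
\sup_{z\in\cZ}\big|\sqrt nR_n(z)-\GG_n\tilde k_z\big|=o_\PP(1).
$$
\end{prop}

\begin{proof}
Let $\tau=n^{-c_0}$, where $c_0>0$ is small and is fixed at the end of the proof, and take $\kappa<c_0/4$. We treat one coordinate $l\in\{1,2\}$ of $R_n$ and $k_z$, and we omit it from their notation. All bounds are uniform in $z=(\alpha,\theta)$.

\emph{Step 1: thickening.} If $\alpha\le5\tau$, let $\chi=0$. Otherwise, let $\chi$ be smooth, increasing from $0$ to $1$ on $[\tau,2\tau]$, decreasing from $1$ to $0$ on $[\alpha-2\tau,\alpha-\tau]$, and locally constant elsewhere, with $|\chi^{(j)}|\le C_j\tau^{-j}$. Let $\mathsf K$ be a smooth probability density supported in $[-1,1]$, and put
$$
g(te_\vartheta)=\frac{\chi(t)}{t\,r_n}\,\mathsf K\Big(\frac{\vartheta-\theta}{r_n}\Big).
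$$
Define $k\in\cH$ by $\fa(k,\eta)=\int g\,\partial_l\eta\,du$ for all $\eta\in\cH$. By \eqref{sup} and Proposition \ref{prop:equi},
\begin{equation}\label{thick}
\fa(k,w)=R_n(z)+O_\PP(b_n\tau^{1/4})+o_\PP(n^{-1/2})=R_n(z)+o_\PP(n^{-1/2}).
\end{equation}
We have $\int k\zeta\,d\mu=\int g\,\partial_lG\zeta\,du$, and $\chi$ is a mixture of indicators of intervals. Hence, unless $\chi=0$, the function $k$ is an average of differences $k_{(\alpha_2,\vartheta)}-k_{(\alpha_1,\vartheta)}$ with $\alpha_1\le2\tau$, $|\alpha_2-\alpha|\le2\tau$ and $|\vartheta-\theta|\le r_n\le\tau$. In all cases, Lemma \ref{lem:infl} gives $\|k\|_q\le C_q$ and $\|k-k_z\|_2\le C\tau^{1/4}$.

\emph{Step 2: the origin.} Let $e(t)=\int_{B_t}|u|^{-1/2}|\nabla k|^2du$. Since $g=0$ on $B_\tau$, Caccioppoli's inequality gives
$$
e(t/2)\le Ct^{-5/2}\inf_{\bar k\in\RR}\int_{B_t\setminus B_{t/2}}(k-\bar k)^2du\qquad(t\le\tau).
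$$
Taking $\bar k=0$, we get $e(\tau/2)\le C\tau^{-3/2}$. Using the Poincar\'e inequality instead, we get $e(t/2)\le C(e(t)-e(t/2))$. So $e$ decreases by a fixed factor each time the radius is halved. There is thus $K>1$, depending only on $\nu$, such that $e(\tau_1)\le C\tau^2$ for $\tau_1=\tau^K$.

Let $\varphi$ be a standard cutoff function, equal to $1$ on $B_{\tau_1/2}$ and supported in $B_{\tau_1}$. Let $\bar k$ be the mean of $k$ on $B_{\tau_1}\setminus B_{\tau_1/2}$, and let $\tilde k_z$ be the centered version of $k-\varphi(k-\bar k)$. Then $\|\tilde k_z-k\|_\cH\le C\tau$. This gives the stated bounds on $\tilde k_z$. By \eqref{energy}, it also gives
\begin{equation}\label{cut}
|\fa(\tilde k_z-k,w)|\le C\tau h=o(n^{-1/2})\qquad\text{on }\Omega_n .
\end{equation}

\emph{Step 3: expansion.} The function $f=\tilde k_z\circ F$ is smooth on $\XX$, and it is constant on $\{|x|\le c\sqrt{\tau_1}\}$ by \eqref{two}. In what follows, the exponent in $\tau^{-C}$ does not depend on $c_0$ or $\kappa$. We have $\|g\|_{H^1}\le\tau^{-C}r_n^{-3/2}$ and $\|g\|_{C^{2,1/2}}\le\tau^{-C}r_n^{-7/2}$. Apply the $H^2$ and Schauder estimates to $k$ on the dyadic annuli of radius at least $\tau_1/4$, rescaled as in \eqref{rescaled}. Together with \eqref{reg}, they give
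$$
\|f\|_{H^2(\XX)}\le\tau^{-C}r_n^{-3/2},\qquad\|f\|_{C^3(\XX)}\le\tau^{-C}r_n^{-7/2}.
$$
Since $\nabla f(Q(u))=H(u)^{-1}\nabla\tilde k_z(u)$,
$$
\frac{\GG_n\tilde k_z}{\sqrt n}-\fa(\tilde k_z,w)=\iint\Big(f(x)-f(Q(u))-\langle\nabla f(Q(u)),x-Q(u)\rangle\Big)\pi_u(dx)\,d\mu(u).
$$
We bound this on $\Omega_n$, for $c_0$ small. The points $x\notin\cA(u)$ contribute $O(n^{-8})$.

Let $|u|\le\tau_1^2$ and $x\in\cA(u)$, with $x\neq0$. Apply \eqref{approx} with $|v|=2\tau_1^2$ and $v-u$ a positive multiple of $x$. By \eqref{sup}, $|x|\le|Q_n(v)|+h^2\tau_1^{-2}\le C\tau_1$. Thus $x$ and $Q(u)$ lie in the disk where $f$ is constant, and the integrand vanishes.

For $|u|>\tau_1^2$ and $x\in\cA(u)$, we have $|x-Q(u)|\le\tau^{-C}b_n$. By Taylor's formula of order three, these points contribute at most
$$
\tau^{-C}\big(b_n^2r_n^{-3/2}+b_n^3r_n^{-7/2}\big)\le2\tau^{-C}n^{-0.52+3\kappa}.
$$
This is $o(n^{-1/2})$ once $c_0$ is small enough. We conclude with \eqref{thick} and \eqref{cut}.
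\end{proof}

\subsection{Main results}
Let $\WW$ be the centered $\RR^2$-valued Gaussian process on $\cZ$ with covariance
$$
\EE\big[\WW(z)\WW(z')^T\big]=\int k_zk_{z'}^T\,d\mu .
$$
By Lemma \ref{lem:infl} and Kolmogorov's criterion, we may take it continuous. We denote by $\rightsquigarrow$ convergence in law, which for bounded functions refers to the uniform norm \cite{VW}.

\begin{thm}\label{thm:main}
Let $d=2$. Under Assumptions \ref{hypA} and \ref{hypB},
$$
\Big(\sqrt n\int_0^\alpha(Q_n-Q)(te_\theta)\,dt\Big)_{(\alpha,\theta)\in\cZ}\rightsquigarrow\WW\qquad\text{in }\ell^\infty(\cZ;\RR^2).
$$
Moreover, for each fixed $z=(\alpha,\theta)$,
$$
\sqrt n\int_0^\alpha(Q_n-Q)(te_\theta)\,dt=\frac1{\sqrt n}\sum_{i=1}^nk_z(F(X_i))+o_\PP(1).
$$
\end{thm}

\begin{proof}
The $V_i$ are independent with law $\mu$. For $q\ge4$ and centered functions $f_1,\dots,f_N$, Rosenthal's inequality gives
\begin{equation}\label{ros}
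\EE\max_{i\le N}|\GG_nf_i|\le C_qN^{1/q}\max_{i\le N}\big(\|f_i\|_2+n^{-1/4}\|f_i\|_q\big).
\end{equation}
Let $\cZ_j$ be the grid in $\cZ$ with steps $2^{-j}$ and $2\pi2^{-j}$. It has $O(4^j)$ points. Let $z^j\in\cZ_j$ be obtained by rounding $z$ down, and let $j_n$ satisfy $r_n/2<2^{-j_n}\le r_n$. By \eqref{ros} with $q$ large, $\max_{z\in\cZ_{j_n}}|\GG_n(\tilde k_z-k_z)|=o_\PP(1)$. Hence, by Propositions \ref{prop:equi} and \ref{prop:lin},
\begin{equation}\label{grid}
\sup_{z\in\cZ}\big|\sqrt nR_n(z)-\GG_nk_{z^{j_n}}\big|=o_\PP(1).
\end{equation}
As $\|k_{z^{j_n}}-k_z\|_2\to0$, the second assertion follows.

For $j\le j_n$, Lemma \ref{lem:infl} and \eqref{ros} with $q=16$ give
\begin{equation}\label{chain}
\EE\sup_{z}\big|\GG_n(k_{z^{j_n}}-k_{z^j})\big|\le C\sum_{i=j+1}^{j_n}2^{i/8}\big(2^{-i/4}+n^{-1/4}\big)\le C2^{-j/8}.
\end{equation}
For fixed $j$, the process $z\mapsto\GG_nk_{z^j}$ converges in law to $z\mapsto\WW(z^j)$, by the multivariate central limit theorem. The latter converges uniformly to $\WW$ as $j\to\infty$. With \eqref{grid} and \eqref{chain}, this proves the first assertion.
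\end{proof}

For $0<\alpha<1$, put
$$
\WW^S(\alpha e_\theta)=\frac{\WW(1,\theta)-\WW(\alpha,\theta)}{1-\alpha},\qquad\WW^E(\alpha e_\theta)=\frac{\WW(\alpha,\theta)}\alpha .
$$

\begin{cor}\label{cor:SE}
Under the same assumptions, for every $\alpha_0\in(0,1)$, we have jointly
\begin{align*}
\sqrt n(S_n-S)&\rightsquigarrow\WW^S\quad\text{uniformly on }\{0<|u|\le\alpha_0\},\\
\sqrt n(E_n-E)&\rightsquigarrow\WW^E\quad\text{uniformly on }\{\alpha_0\le|u|<1\}.
\end{align*}
For each $u\in\BB\setminus\{0\}$, the covariance matrices of $\WW^S(u)$ and $\WW^E(u)$ are invertible.
\end{cor}

\begin{proof}
The convergence follows from the continuous mapping theorem. Let $u=\alpha e_\theta$. Up to a constant, every $\eta\in C_c^\infty(\BB\setminus\{0\})$ is of the form $G\zeta$ with $\zeta$ bounded. If $\langle\sigma,\WW^S(u)\rangle$ has variance zero, \eqref{defk} thus shows that $\sigma$ is orthogonal to $\int_\alpha^1\nabla\eta(te_\theta)dt$ for all such $\eta$. The radial component of this vector is $-\eta(u)$, and its orthogonal component is the integral of the derivative of $\eta$ across the ray. These can be prescribed independently, so $\sigma=0$. The same argument applies to $\WW^E(u)$.
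\end{proof}

\section{Multivariate values at risk}\label{sec:risk}

\subsection{Inference for the conditional value-at-risk}
Fix $\alpha\in(0,1)$. The CVaR $\rho^S_\alpha$ is the maximum of the continuous function $(\sigma,u)\mapsto\langle\sigma,S(u)\rangle$ over $\sigma\in\{-1,1\}^2$ and $|u|=\alpha$. Let $\mathcal M$ be the set of maximizers.

\begin{cor}\label{cor:cvar}
Under the assumptions of Theorem \ref{thm:main},
$$
\sqrt n\big(\rho^S_{\alpha,n}-\rho^S_\alpha\big)\rightsquigarrow\max_{(\sigma,u)\in\mathcal M}\langle\sigma,\WW^S(u)\rangle .
$$
If $\mathcal M$ is a single point, the limit is a centered Gaussian variable with positive variance.
\end{cor}

\begin{proof}
Let $f$ and $y$ be continuous on a compact set, and let $y_n\to y$ uniformly. Near-maximizers of $f+y_n/\sqrt n$ accumulate only at maximizers of $f$. Hence $\sqrt n(\sup(f+y_n/\sqrt n)-\max f)$ converges to the maximum of $y$ over the maximizers of $f$. It remains to apply Corollary \ref{cor:SE} and the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW}.
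\end{proof}

When $\mathcal M$ is a single point, inference does not require computing $k_z$. Following the classical batching method, see for instance \cite{IM}, split the sample into a fixed number $J\ge2$ of blocks of equal size, and compute the empirical CVaR of each block. Let $\bar\rho$ and $\hat s$ be the mean and the standard deviation of these $J$ values. By Corollary \ref{cor:cvar}, $\sqrt J(\bar\rho-\rho^S_\alpha)/\hat s$ converges to Student's distribution with $J-1$ degrees of freedom. This gives asymptotically exact confidence intervals. For independent samples of equal size from two such laws, the same statistic, applied to the blockwise differences, gives an asymptotically exact test that the two CVaRs are equal.

\subsection{Limits of the parametric rate}\label{sec:lower}
We now allow any $d\ge2$. Part (i) below is the counterpart, for arbitrary estimators, of the infinite variance found in \cite{GSWA}.

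\begin{thm}\label{thm:lower}
Let $\nu$ satisfy Assumption \ref{hypA}, and let $u\in\BB\setminus\{0\}$ and $\alpha\in(0,1)$. Let $T$ be one of the following functionals:
\begin{enumerate}
\item[(i)] $Q(u)$ or $\rho^Q_\alpha$, with $d\ge2$;
\item[(ii)] $S(u)$ or $E(u)$, with $d\ge3$.
\end{enumerate}
For every $M>0$, there are laws $\nu_n'$ satisfying Assumption \ref{hypA}, with densities converging to $p$ in $C^\infty(\XX)$, such that every sequence of estimators $T_n$ based on $n$ observations satisfies
$$
\liminf_{n\to\infty}\ \max_{\nu'\in\{\nu,\nu_n'\}}\PP_{\nu'}\big(\sqrt n\,|T_n-T(\nu')|\ge M\big)\ge\frac14 .
$$
\end{thm}

\begin{proof}
Let $\eta$ be smooth, with support in a fixed compact subset of $\BB\setminus\{0\}$. For small $s>0$, the function $\psi+s\eta$ is convex. So $Q+s\nabla\eta$ is the quantile function of the image $\nu^s$ of $\nu$ under the diffeomorphism $\mathrm{Id}+s\nabla\eta\circ F$ of $\XX$. The density of $\nu^s$ depends smoothly on $(s,x)$, and its derivative at $s=0$ is $-\operatorname{div}(p\,\nabla\eta\circ F)$. Hence the chi-square divergence of $\nu^s$ from $\nu$ is at most $Cs^2\|\eta\|_{H^2}^2+o(s^2)$.

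Take $\nu_n'=\nu^s$ with $s=n^{-1/2}$. If $\|\eta\|_{H^2}$ is small enough, the laws of the two samples are eventually within $1/2$ in total variation. By Le Cam's two-point argument, it suffices to find $\eta$ with arbitrarily small $H^2$ norm such that $|T(\nu^s)-T(\nu)|\ge2Ms$.

Let $k\ge2$ and $v\in\RR^k$. Let $\chi$ be smooth on $\RR^k$, equal to $1$ for $|y|\le r$ and to $0$ for $|y|\ge2r$, where $r$ is small and fixed. Put
$$
\beta_N(y)=\frac1N\sum_{j=1}^N\langle v,y\rangle\,\chi(4^jy).
$$
Then $\nabla\beta_N(0)=v$. The Hessians of the summands have disjoint supports, and their $L^2$ norms are bounded because $k\ge2$. Thus $\|\beta_N\|_{H^2}=O(N^{-1/2})$.

For $Q(u)$, take $k=d$, $|v|=2M$ and $\eta=\beta_N(\cdot-u)$. For the VaR, choose $|u|=\alpha$ and $\sigma\in\{-1,1\}^d$ such that $\rho^Q_\alpha=\langle\sigma,Q(u)\rangle$. The same construction with $v=2M\sigma$ increases the VaR by at least $2Ms$.

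In case (ii), write the points of $\RR^d$ as $tu/|u|+y$, with $y$ orthogonal to $u$, and take $k=d-1\ge2$ and $|v|=2M$. Put $\eta=\chi_0(t)\beta_N(y)$, where $\chi_0$ is a smooth probability density with compact support in $(|u|,1)$ for $S$, and in $(0,|u|)$ for $E$. The integral of $\nabla\eta$ along the ray equals $v$, so $T$ changes by at least $2Ms$. In each case, we conclude by taking $N$ large.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclu}

In the plane, averaging along sign curves turns the MK quantile function, which cannot be estimated at rate $\sqrt n$, into functions that obey a functional central limit theorem. This gives a statistical reason to prefer the CVaR to the VaR for bivariate losses.

\subsection{On the assumptions}
Our results do not cover unbounded supports, nor the reference measure $U_d^+$ of \cite{BBT}, whose support has corners. They also do not cover estimators that replace $U_2$ by a fixed grid, because a grid is not preserved by the rotations of Section \ref{sec:rot}. We expect that Assumption \ref{hypB} can be weakened considerably, but we have not determined the largest admissible regularization.

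\subsection{Other perspectives}
Theorem \ref{thm:lower} rules out the parametric rate for $d\ge3$, but it does not identify the rate of $S_n$. This would require a sharp form of the cancellation in Proposition \ref{prop:equi}. The limit law of the Conditional-Vector-at-Risk of \cite{BBT} is also open, since it depends on the fluctuations of the maximizing direction.

\end{document}
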